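\documentclass[11pt]{amsart}

\usepackage{mathtools,amsmath,amsthm,amssymb,dsfont,geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cT{\mathcal{T}}
\def\P{\mathsf P}
\def\E{\mathsf E}
\def\R{\mathbb{R}}
\def\ud{\mathrm{d}}
\def\e{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ua}{\underline{a}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[The inverse problem for a stopper vs.\ singular-controller game]{Recovering the running payoff from the free boundaries in a Brownian stopper vs.\ singular-controller game}
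\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35R30, 35R35, 60G40, 60J55, 91A15, 93E20}
\keywords{inverse problems, free boundaries, zero-sum games, singular control, optimal stopping, Skorokhod embedding, Harris recurrence}

\begin{document}

\begin{abstract}
We consider zero-sum games between a stopper and a singular-controller of a one-dimensional Brownian motion. Nothing is paid at stopping, and the running payoff is a locally integrable function of the state whose positive part is non-zero, non-decreasing and of polynomial growth. Given two continuous, non-increasing functions $a<b$ of the time to maturity, we ask for which payoffs it is an equilibrium to stop at $a$ and to reflect at $b$.

We prove that such a payoff exists if and only if $\dot a<0$ almost everywhere, $\sup a\le\inf b$, and $b$ diverges at least like a power near maturity. If there is no discounting and the curves are given for all maturities, the payoff is unique above $\inf a$. In the remaining cases it is determined there by its restriction to the interval between $\sup a$ and $\inf b$, and it is unique exactly when that interval is empty. The proof identifies the mixed derivative of the value with the law of a Brownian motion reflected at the stopper's boundary and stopped at the controller's boundary. The payoff is then read from the invariant measure of a Harris recurrent chain.
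\end{abstract}

\maketitle

\section{Introduction}
In a zero-sum game between a stopper and a singular-controller, the controller pays the stopper at a rate $h(X)$ that depends on an underlying process $X$. The controller may displace $X$ at a proportional cost, and the stopper decides when the payments end. Games of this kind were solved on an infinite horizon in \cite{HSZ}. On a finite horizon, the value was linked to a variational inequality with obstacle and gradient constraints in \cite{BDI}.

For one-dimensional problems with convex, monotone data, Bovo and De Angelis \cite{BD} describe an equilibrium by two continuous monotone curves. The stopper ends the game when $X$ falls to a boundary $a$, and the controller reflects $X$ downwards at a boundary $b$. In that setting Bovo and Milazzo \cite{BM} show that the value $v$ is continuously differentiable, and that $v_{xx}$ and $v_{tx}$ are continuous away from $a$. They present this regularity as a tool for studying the structure of the two curves. Here we approach that structure from the opposite direction: \emph{which pairs of curves are the free boundaries of a game, and do they determine the game?} The curves are what an outside observer can learn from the behaviour of the players, so the second question asks whether that behaviour reveals the payoff.

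We answer both questions when the uncontrolled process is a Brownian motion, the stopping payoff is zero, and the curves are continuous and monotone. The discount rate $r$ and the unit cost of control are known. The unknown $h=h(x)$ is locally integrable, and $h^+$ is non-zero, non-decreasing and of polynomial growth. Write the curves as functions of the time to maturity $t\in(0,T)$, with $T\le\infty$. Theorem \ref{thm:main} shows that they come from a game if and only if
\[
\dot a<0\ \text{ a.e.},\qquad \sup a\le\inf b,\qquad b(t)\ge t^{-\gamma}\ \text{ for some $\gamma>0$ and all small $t$}.
\]
Thus the position of their ranges is the only link between the two boundaries. If $r=0$ and $T=\infty$, the curves determine $h$ above $\inf a$, that is, at all the levels where the game is ever played. For instance, $a(t)=-t$ and $b(t)=1/t$ are the boundaries of exactly one undiscounted game in our class. If $r>0$ or $T<\infty$, the only missing information is the restriction of $h$ to the interval between the two ranges, and that information cannot be recovered from the curves. The payoffs we construct are not required to be convex or continuous, so our existence result concerns a larger class of payoffs than the time-homogeneous ones in \cite{BD,BM}. The uniqueness results apply, in particular, to the time-homogeneous Brownian games of those papers.

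The argument rests on a probabilistic interpretation of the mixed derivative studied in \cite{BM}. Run a Brownian motion $Z$ in the direction of increasing time to maturity, and exchange the roles of the curves: $Z$ is \emph{reflected} at the stopper's boundary and \emph{stopped} at the controller's boundary. We show that $v_{tx}$ is the law of $Z$ before it is stopped, when the initial measure is $\ud h^+$. The negative part $h^-(x)$ is the expected amount of reflection per unit length at level $x$. When $r=0$ and $T=\infty$, the gradient constraint forces the stopped law to be $\ud h^+$ again. Hence $\ud h^+$ is an invariant measure of a Markov chain that depends only on the curves. This chain is Harris recurrent, which gives both existence and uniqueness.

The closest inverse problem that we know of is due to Kruse and Strack \cite{KS}. They consider a single stopper with a known state-dependent payoff, and they use a reflected diffusion to find the unique (up to a constant) \emph{time-dependent} transfer that makes a given boundary optimal. Hobson and Klimmek \cite{HK} recover a diffusion from the values of a family of perpetual stopping problems. In our problem it is the dependence of the payoff on the state that is unknown, and no values are observed.

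Our use of time reversal follows the links between optimal stopping and the Skorokhod embedding problem. These were established for Rost's barrier by McConnell \cite{Mc} and De Angelis \cite{DeA}, and for Root's barrier by Cox and Wang \cite{CW} and Cox, Ob\l\'oj and Touzi \cite{COT}. In particular, \cite{DeA,Mc} express the time derivative of a stopping value through the density of a killed Brownian motion. In those works the initial law is a free parameter, so the barrier does not determine the payoff. In the game the same measure is both the initial and the stopped law, and this is the source of uniqueness. We also borrow the duality between reflection and absorption from Siegmund \cite{Sie}, and the comparison of strategies for two nearby maturities from \cite[Th.\ 4.3]{BM}. To our knowledge, the inverse problem for a stopper vs.\ singular-controller game has not been considered before.

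Section \ref{sec:setting} sets up the game and the inverse problem. Section \ref{sec:main} recalls the direct problem, introduces the process $Z$ and states the main theorem. Section \ref{sec:dual} contains the duality and the estimates on $Z$. In Section \ref{sec:nec} we represent the value and derive necessary conditions, and in Section \ref{sec:ver} we show that they are sufficient. The Markov chain is studied in Section \ref{sec:chain}, where existence and uniqueness are obtained.

\section{The inverse problem and main assumptions}\label{sec:setting}

Let $W$ be a one-dimensional Brownian motion on a filtered space $(\Omega,\cF,\mathbb F,\P)$ satisfying the usual conditions. Fix $T\in(0,\infty]$, $r\ge0$ and $\alpha_0>0$. Throughout the paper $t\in[0,T)$ is the \emph{time to maturity}, so time runs in the direction opposite to that of \cite{BD,BM}.

We write $\cT_t$ for the stopping times with values in $[0,t]$. We write $\cA_t$ for the adapted c\`adl\`ag processes $\nu$ on $[0,t]$ with $\nu_{0-}=0$ whose total variation $|\nu|_t$ is square integrable. For $\nu\in\cA_t$ and $x\in\R$, the state and the accumulated payment are
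\[
X^\nu_s=x+W_s+\nu_s,\qquad G^\nu_s=\int_0^s\e^{-ru}h(X^\nu_u)\,\ud u+\alpha_0\int_{[0,s]}\e^{-ru}\,\ud|\nu|_u,
\]
with $X^\nu_{0-}=x$. The stopper maximises, and the controller minimises,
\[
\cJ_{t,x}(\tau,\nu)\coloneqq\E[G^\nu_\tau],\qquad(\tau,\nu)\in\cT_t\times\cA_t .
\]
A constant volatility is reduced to this case by scaling, and a constant stopping payoff $g$ by replacing $h$ with $h-rg$.

\begin{assumption}[{\bf Payoff}]\label{ass:h}
The function $h:\R\to\R$ is Borel and locally integrable. Its positive part $h^+$ is non-decreasing, right-continuous and not identically zero, and $h^+(x)\le C(1+x^+)^p$ for some $C,p>0$.
\end{assumption}

We denote the class of such functions by $\cH$. It contains every continuous, non-decreasing function of polynomial growth that is positive somewhere.

\begin{assumption}[{\bf Curves}]\label{ass:ab}
The functions $a:[0,T)\to\R$ and $b:(0,T)\to\R$ are continuous and non-increasing, $a<b$ on $(0,T)$, and $a(0)=0$.
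\end{assumption}

Assumption \ref{ass:ab} is in force from now on. The condition $a(0)=0$ only fixes the origin. We put $b(0)\coloneqq+\infty$ and
\[
\ua\coloneqq\inf a=a(T-),\qquad\beta\coloneqq\inf b=b(T-).
\]
Given $(t,x)$, the strategies associated with the curves are
\begin{align*}
\nu^b_s&\coloneqq-\sup_{0\le u\le s}\big(x+W_u-b(t-u)\big)^+,\\
\tau^a(\nu)&\coloneqq\inf\big\{s\in[0,t]:X^\nu_s\wedge X^\nu_{s-}\le a(t-s)\big\}\wedge t .
\end{align*}
As in \cite[Sec.\ 2]{BD}, the stopper applies her rule to the controlled state, whichever control is used.

\begin{definition}\label{def:real}
A payoff $h\in\cH$ \emph{realises} $(a,b)$ if, for all $(t,x)\in(0,T)\times\R$,
\begin{equation}\label{eq:saddle}
\cJ_{t,x}(\tau,\nu^b)\le\cJ_{t,x}(\tau^a(\nu^b),\nu^b)\le\cJ_{t,x}(\tau^a(\nu),\nu),\qquad(\tau,\nu)\in\cT_t\times\cA_t.
\end{equation}
In that case the middle term is the \emph{value} $v(t,x)$, and we set $v(0,\cdot)=0$.
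\end{definition}

The expectations in \eqref{eq:saddle} are well defined. Indeed, the Meyer--Tanaka formula bounds the expected local time of $X^\nu$ at any level by $\sqrt t+2\E|\nu|_t$. The occupation times formula \cite[Ch.\ IV.7]{Pr} then gives
\begin{equation}\label{eq:occ}
\E\int_0^t|f(X^\nu_s)|\,\ud s\le\big(\sqrt t+2\E|\nu|_t\big)\|f\|_{L^1(\R)} .
\end{equation}
Before $\tau^a(\nu)$ the state lies in $(a(t),\infty)$, where $h^-$ is integrable, so the negative part of the payment has finite mean. Under $\nu^b$ we have $X\le x+W$, so the positive part has finite mean. Notice that \eqref{eq:saddle} implies $v=\inf_\nu\sup_\tau\cJ$.

The stopper never lets the game run below $\ua$. For this reason, in uniqueness statements we \emph{identify two payoffs that agree a.e.\ on $(\ua,\infty)$}.

\section{Earlier results and the main theorem}\label{sec:main}

\subsection{The direct problem}
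Consider the setting of \cite{BM} with Brownian dynamics, $g=0$ and $h=h(x)$. There $h$ is convex, non-decreasing and of at most quadratic growth, so $h\in\cH$. Under the assumptions of \cite[Sec.\ 2--3]{BM}, the results of \cite{BD} show that the boundaries of $\{v>0\}$ and $\{v_x<\alpha_0\}$ are continuous and monotone, and that the associated strategies satisfy \eqref{eq:saddle}. Whenever these boundaries are finite before maturity, $h$ therefore realises them in the sense of Definition \ref{def:real}, after a translation. We recall this only to place our problem. None of the proofs below uses results from \cite{BD,BM}.

\subsection{An auxiliary process}\label{sec:aux}
Suppose that $b(0+)=\infty$. Let $B$ be a standard Brownian motion, and let $\xi$ be an independent exponential time of rate $r$, with $\xi=\infty$ if $r=0$. For $y\ge0$, we denote by $\P_y$ probabilities relative to
\[
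Z_s\coloneqq y+B_s+A_s,\qquad A_s\coloneqq\sup_{0\le u\le s}\big(a(u)-y-B_u\big)^+ .
\]
This is Brownian motion reflected upwards at $a$. For $s\le q$ it satisfies
\begin{equation}\label{eq:flow}
Z_q=\max\Big\{Z_s+B_q-B_s,\ \sup_{s\le u\le q}\big(a(u)+B_q-B_u\big)\Big\}.
\end{equation}
When $T<\infty$ we extend $Z$ and $b$ to time $T$ by continuity. Let
\[
\zeta\coloneqq\inf\{s\in(0,T):Z_s\ge b(s)\},\qquad\theta\coloneqq\zeta\wedge\xi\wedge T .
\]
Then $0<\theta<\infty$ and $Z_\theta\le b(\theta)$, a.s.

For a locally finite measure $m$ on $[0,\infty)$ we write $\P_m=\int\P_y\,m(\ud y)$, which may have infinite mass, and
\[
H(x)\coloneqq m((-\infty,x]),\qquad F(x)\coloneqq\P_m(Z_\theta\le x).
\]
For $t\in[0,T]$, the \emph{occupation measure} and the \emph{reflection measure} are
\[
U_t(\Gamma)\coloneqq\E_m\int_0^{t\wedge\theta}\ind_\Gamma(Z_s)\,\ud s,\qquad K_t(\Gamma)\coloneqq\E_m\int_0^{t\wedge\theta}\ind_\Gamma(a(s))\,\ud A_s,
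\]
for Borel sets $\Gamma\subset\R$. We abbreviate $U=U_T$ and $K=K_T$. For $t\in(0,T)$, the measure $U_t$ is carried by $[a(t),\infty)$ and $K_t$ is carried by $[a(t),0]$. By monotonicity of the curves,
\begin{equation}\label{eq:frozen}
U_t=U\ \text{ on }[b(t),\infty),\qquad K_t=K\ \text{ on }(a(t),\infty).
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $(a,b)$ satisfy Assumption \ref{ass:ab}. Some $h\in\cH$ realises $(a,b)$ if and only if
\begin{itemize}
\item[(C1)] $\dot a(t)<0$ for a.e.\ $t\in(0,T)$;
\item[(C2)] $\beta\ge0$;
\item[(C3)] there is $\gamma>0$ such that $b(t)\ge t^{-\gamma}$ for all small $t$.
\end{itemize}
Under these conditions the following statements hold, with payoffs in $\cH$ identified when they agree a.e.\ on $(\ua,\infty)$.
\begin{itemize}
\item[i)] The Markov kernel $\P_y(Z_\theta\vee\beta\in\cdot\,)$ on $[0,\infty)$ has exactly one $\sigma$-finite invariant measure $m_*$ for which $U((\beta,\beta+1))=\alpha_0$. Its reflection measure $K$ is absolutely continuous, and $(a,b)$ is realised by
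\[
h_*(x)\coloneqq m_*([0,x])\ \text{ for }x\ge0,\qquad h_*(x)\coloneqq-\frac{\ud K}{\ud x}(x)\ \text{ for }x<0 .
\]
\item[ii)] If $r=0$ and $T=\infty$, then $h_*$ is the only payoff that realises $(a,b)$. The same is true for all $r$ and $T$ if $\beta=0$.
\item[iii)] Suppose that $\beta>0$, and that $r>0$ or $T<\infty$. Then two realising payoffs that agree a.e.\ on $(0,\beta)$ coincide. For every bounded non-decreasing $f:(0,\beta)\to[0,\infty)$ and all small $\eps>0$, there is a realising payoff equal to $\eps f$ a.e.\ on $(0,\beta)$.
\item[iv)] If $h$ realises $(a,b)$, then $h^+=0$ on $(-\infty,0)$ and, with $m=\ud h^+$,
\begin{equation}\label{eq:rep}
v(t,x)=\int_0^t\P_m(Z_s<x,\ s<\theta)\,\ud s .
\end{equation}
Moreover, $a$ and $b$ are the free boundaries of $v$: for $t\in(0,T)$ and $x<x'$, we have $v(t,x)=0$ if and only if $x\le a(t)$, and $v(t,x')-v(t,x)=\alpha_0(x'-x)$ if and only if $x\ge b(t)$.
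\end{itemize}
\end{theorem}

\begin{proof}
The necessity of (C1)--(C3) and statement iv) are contained in Theorem \ref{thm:nec}. The measure $m_*$ is given by Proposition \ref{prop:harris} with $\pi=\delta_\beta$. It does not charge $[0,\beta)$, so Proposition \ref{prop:exist} applies to it. This proves i) and the sufficiency of (C1)--(C3). Statements ii) and iii) are proved in Theorem \ref{thm:uniq}.
\end{proof}

\section{Duality and reflection of the auxiliary process}\label{sec:dual}

In this section we assume that $b(0+)=\infty$, and that $m$ is a non-zero measure on $[0,\infty)$ with $H(x)\le C(1+x^+)^p$. For $t\in(0,T)$ we set
\[
w(t,x)\coloneqq\P_m(Z_t<x,\ t<\theta),\qquad V(t,x)\coloneqq\int_0^tw(s,x)\,\ud s=U_t((-\infty,x)),
\]
with $V(0,\cdot)=0$. We also use the operator $\cD\varphi\coloneqq\frac12\varphi_{xx}-\varphi_t-r\varphi$.

\begin{lemma}\label{lem:supp}
Let $y\ge0$, let $s\in(0,T)$, and let $I\subset(a(s),b(s))$ be a non-empty open interval. Then $\P_y(Z_s\in I,\ s<\theta)>0$. In particular, $w(s,x)>0$ for $x>a(s)$.
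\end{lemma}

\begin{proof}
Choose a continuous $f$ on $[0,s]$ with $f(0)=y$, $f(s)\in I$ and $a\le f<b$. Reflection at $a$ leaves $f$ unchanged and is continuous in the uniform norm. Hence the event occurs when $\xi>s$ and $y+B$ is uniformly close enough to $f$. This has positive probability.
\end{proof}

The next lemma is a pathwise form of Siegmund's duality \cite{Sie} for two moving boundaries.

\begin{lemma}\label{lem:dual}
Let $(t,x)\in(0,T)\times\R$ and $X=X^{\nu^b}$. The law of $X_t$ has no atoms, and
\begin{equation}\label{eq:dual}
w(t,x)=\e^{-rt}\,\E\big[H(X_t)\ind_{\{X_s>a(t-s)\text{ for all }s\in[0,t]\}}\big].
\end{equation}
In particular, $w(t,x)\le\E[H(x+W_t)]$.
\end{lemma}

\begin{proof}
Since $b(0+)=\infty$, the probability that $\nu^b$ is constant on $[t-\delta,t]$ tends to one as $\delta\downarrow0$. On that event $X_t$ equals $X_{t-\delta}+W_t-W_{t-\delta}$, which has a density. Therefore $X_t$ has no atoms.

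Construct $Z$ on $[0,t]$ from the Brownian motion $B_u\coloneqq W_{t-u}-W_t$. The two reflection formulae become
\begin{align*}
X_{t-u}&=B_u+\min\Big\{x-B_t,\ \min_{u\le q\le t}\big(b(q)-B_q\big)\Big\},\\
Z_q&=B_q+\max\Big\{y,\ \max_{0\le u\le q}\big(a(u)-B_u\big)\Big\}.
\end{align*}
Consider the events
\[
\{X_t>y,\ X_{t-u}>a(u)\text{ for all }u\le t\}\quad\text{and}\quad\{Z_t<x,\ Z_q<b(q)\text{ for all }q\le t\}.
\]
They coincide, because each of them says that
\[
\max\{y,\,a(u)-B_u\}<\min\{x-B_t,\,b(q)-B_q\}\qquad\text{whenever }0\le u\le q\le t .
\]
Integrate their probability against $m(\ud y)$ and multiply by $\P(\xi>t)=\e^{-rt}$. As $m((-\infty,X_t))=H(X_t)$ a.s., we obtain \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:ito}
For $t\in(0,T)$, let
\[
F_t(x)\coloneqq\P_m(Z_{t\wedge\theta}\le x),\qquad M(t,x)\coloneqq\P_m\big(\zeta\le t\wedge\xi,\ b(\zeta)\le x\big).
\]
The measure $K_t$ is finite. The function $M$ vanishes for $x<b(t)$ and is bounded on $(0,t']\times(-\infty,n]$ for all $t'<T$ and $n$. In the sense of distributions,
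\begin{align}
\tfrac12U_t'&=F_t-H+K_t&&\text{on $\R$, for each }t\in(0,T),\label{eq:Ut}\\
\cD V&=M-H+K_t(\ud x)\,\ud t&&\text{on }(0,T)\times\R.\label{eq:DV}
\end{align}
\end{lemma}

\begin{proof}
On $[0,t]$ we have $Z\ge y+\min_{[0,t]}B$ and $A_t\le(y+\min_{[0,t]}B)^-$. The Gaussian tail of the minimum and the growth of $H$ give the finiteness and boundedness claims. They also justify the integration against $m$ below. On $\{\zeta\le t\}$ we have $b(\zeta)\ge b(t)$, so $M(t,x)=0$ for $x<b(t)$.

Let $\psi\in C_c^\infty(\R)$ and $\varphi(x)=\int_x^\infty\psi$. Since $A$ increases only when $Z_s=a(s)$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\E_y[\varphi(Z_{t\wedge\theta})]=\varphi(y)-\tfrac12\E_y\int_0^{t\wedge\theta}\psi'(Z_s)\,\ud s-\E_y\int_0^{t\wedge\theta}\psi(a(s))\,\ud A_s .
\end{equation}
Integrating against $m$, we obtain $\int\psi F_t=\int\psi H-\frac12\int\psi'\,\ud U_t-\int\psi\,\ud K_t$. This is \eqref{eq:Ut}.

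Now split $F_t$ according to the events $\{t<\theta\}$, $\{\xi\le t,\ \xi<\zeta\}$ and $\{\zeta\le t\wedge\xi\}$. For a.e.\ $x$ the three contributions are $w(t,x)$, $rV(t,x)$ and $M(t,x)$. Since $V_t=w$ and $V_{xx}(t,\cdot)=U_t'$, equation \eqref{eq:DV} follows.
\end{proof}

The last result of this section explains condition (C1).

\begin{proposition}\label{prop:ac}
The measure $K$ is absolutely continuous if and only if {\rm(C1)} holds.
\end{proposition}

\begin{proof}
The measure $K$ is the image under $a$ of $\ell(\ud s)\coloneqq\E_m[\ind_{\{s<\theta\}}\ud A_s]$. We first show that $\ell$ is equivalent to Lebesgue measure on $(0,T)$.

\textbf{Step 1: upper bound.} Let $s\in(0,T)$ and $z>0$. We apply \eqref{eq:dual} at $(s,a(s)+z)$, where $X\le a(s)+z+W$ and $a(s-u)\ge a(s)$. This gives
\[
w(s,a(s)+z)\le\E\big[H(z+W_s)\ind_{\{z+W_u>0\text{ for all }u\le s\}}\big].
\]
Let $\phi_s$ be the density of $W_s$. Brownian motion killed at zero has transition density $\phi_s(z'-z)(1-\e^{-2zz'/s})\le(2zz'/s)\phi_s(z'-z)$. Hence
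\begin{equation}\label{eq:wup}
w(s,a(s)+z)\le Cz(1+z)^{p+1},
\end{equation}
where $C$ is uniform for $s$ in compact subsets of $(0,T)$.

Let $S\coloneqq\max_{q\le\eps}(B_s-B_{s+q})$. By \eqref{eq:flow} and monotonicity of $a$, we have $A_{s+\eps}-A_s\le(S-Z_s+a(s))^+$. Since $S$ is independent of $Z_s$ and $\{s<\theta\}$, for small $\eps$ we obtain
\[
\ell((s,s+\eps])\le\E\int_0^Sw(s,a(s)+z)\,\ud z\le C'\eps .
\]
Thus $\ell$ is absolutely continuous.

\textbf{Step 2: lower bound.} Let $s\in(0,T)$ be a point at which $a$ is differentiable, so that $|a(q)-a(s)|\le L|q-s|$ for $q$ near $s$. Fix $\eta>0$ with $a(s)+3\eta<b(s)$, and a small $\delta\in(0,s)$ with $L\delta<\eta$. For $z\in(0,\eta)$ consider the event
\[
\big\{0<z+W_u-Lu<2\eta\text{ for all }u\le\delta,\quad z+W_\delta-L\delta>\eta\big\}.
\]
Its probability is at least $cz$, with $c>0$ independent of $z$. Indeed, for $L=0$ this is Hopf's lemma for the heat equation on $(0,2\eta)$, and the Girsanov density that removes the drift is bounded below on the event.

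On this event the process $X^{\nu^b}$ for the initial point $(s,a(s)+z)$ meets neither curve during $[0,\delta]$, and $X_\delta^{\nu^b}>a(s-\delta)+\eta$. We use \eqref{eq:dual}, the Markov property and the monotonicity of $w$ in $x$ to get
\begin{equation}\label{eq:wlow}
w(s,a(s)+z)\ge cz\,\e^{-r\delta}\,w(s-\delta,a(s-\delta)+\eta)\eqqcolon c_sz,\qquad z\in(0,\eta).
\end{equation}
Here $c_s>0$ by Lemma \ref{lem:supp}.

Next, for small $\eps$, consider the event on which $s<\theta$, $Z_s<a(s)+\sqrt\eps$, $\xi>s+\eps$ and
\[
\max_{q\le\eps}|B_{s+q}-B_s|\le4\sqrt\eps,\qquad B_{s+\eps}-B_s\le-3\sqrt\eps .
\]
By \eqref{eq:wlow} and scaling, its $\P_m$-measure is at least $c'\sqrt\eps$. On it, \eqref{eq:flow} gives $Z\le a(s)+8\sqrt\eps<b$ on $[s,s+\eps]$, so $\theta>s+\eps$. Moreover,
\[
A_{s+\eps}-A_s\ge a(s+\eps)-Z_s+3\sqrt\eps\ge2\sqrt\eps-L\eps\ge\sqrt\eps .
\]
Hence $\ell((s,s+\eps])\ge c'\eps$. Since $a$ is differentiable a.e., the density of $\ell$ is positive a.e.

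\textbf{Step 3.} By Steps 1 and 2, $K$ is absolutely continuous if and only if $a^{-1}(N)$ is Lebesgue-null for every null Borel set $N$. The image of the Stieltjes measure $|\ud a|$ under $a$ is Lebesgue measure on $(\ua,0)$. Therefore $\int_{a^{-1}(N)}|\dot a|\,\ud s\le\Leb(N)$, and (C1) is sufficient. It is also necessary, because the image of $\{\dot a=0\}$ under $a$ is a null set.
\end{proof}

\section{Representation of the value and necessary conditions}\label{sec:nec}

In this section $h\in\cH$ realises $(a,b)$. We assume no regularity of $v$ and work directly from \eqref{eq:saddle}.

\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{itemize}
\item[i)] For $t\in(0,T)$, the function $v(t,\cdot)$ is non-negative and $\alpha_0$-Lipschitz. It vanishes on $(-\infty,a(t)]$ and has slope $\alpha_0$ on $[b(t),\infty)$.
\item[ii)] We have $v(t,x)\le Ct(1+x^+)^p$ for $t<1\wedge T$, and {\rm(C3)} holds.
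\item[iii)] If $h^+$ is continuous at $y$ and $y_\eps\to y$, then $v(\eps,y_\eps)/\eps\to h^+(y)$ as $\eps\downarrow0$. Moreover, $h^+=0$ on $(-\infty,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking $\tau=0$ in \eqref{eq:saddle} gives $v\ge0$. Given $x$ and $x'$, let the controller add an initial jump $x'-x$ to the control $\nu^b$ for $(t,x')$. The two inequalities in \eqref{eq:saddle} then give $v(t,x)\le\alpha_0|x-x'|+v(t,x')$. The rest of i) is immediate from the form of the strategies.

Taking $\nu=0$ in \eqref{eq:saddle}, we get
\begin{equation}\label{eq:vup}
v(t,x)\le\E\int_0^th^+(x+W_s)\,\ud s,
\end{equation}
which gives the bound in ii). By i), for small $t$ we have $\alpha_0\le v(t,b(t)+1)\le Ct(2+b(t)^+)^p$. Hence (C3) holds with any $\gamma\in(0,1/p)$.

The upper bound for the limit in iii) follows from \eqref{eq:vup}. For the lower bound we may assume $h^+(y)>0$. Take $\delta>0$ with $h^+(y-2\delta)>0$, and let $\tau=\eps\wedge\inf\{s:|W_s|\ge\delta\}$. For small $\eps$ we have $|y_\eps-y|<\delta$ and $b(\eps)>y+2\delta$, so $\nu^b=0$ on $[0,\tau]$. Thus
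\[
v(\eps,y_\eps)\ge\e^{-r\eps}h^+(y-2\delta)\,\E[\tau].
\]
Since $\E[\tau]/\eps\to1$, the limit follows on letting $\delta\downarrow0$. Finally, if $y<0$ then $v(\eps,y)=0$ for small $\eps$, and so $h^+$ vanishes on $(-\infty,0)$.
\end{proof}

We may therefore apply Section \ref{sec:dual} with $m=\ud h^+$, for which $H=h^+$. We also need two dynamic programming inequalities.

\begin{lemma}\label{lem:dpp}
Let $(t,x)\in(0,T)\times\R$ and $\rho\in\cT_t$. For $\nu=\nu^b$,
\begin{equation}\label{eq:dp1}
v(t,x)\ge\E\big[G^\nu_\rho+\e^{-r\rho}v(t-\rho,X^\nu_\rho)\big].
\end{equation}
If $\nu\in\cA_t$ is non-increasing, has no jumps after time zero, and $\rho\le\tau^a(\nu)$, then
\begin{equation}\label{eq:dp2}
v(t,x)\le\E\big[G^\nu_\rho+\e^{-r\rho}v(t-\rho,X^\nu_\rho)\big].
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:dp1}, let the stopper wait until $\rho$ and then stop at the curve $a$ or at maturity. For \eqref{eq:dp2}, let the controller follow $\nu$ until $\rho$ and then reflect at $b$. In both cases, the play from $\rho$ onwards is the pair $(\tau^a(\nu^b),\nu^b)$ for the initial point $(t-\rho,X^\nu_\rho)$, driven by $W_{\rho+\cdot}-W_\rho$. By the strong Markov property of $W$, the expected payoff is the stated right-hand side. The claims now follow from \eqref{eq:saddle}.
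\end{proof}

\begin{proposition}\label{prop:vV}
The right derivative of $v$ in $t$ equals $w$ on $(0,T)\times\R$, and $v=V$.
\end{proposition}

\begin{proof}
Fix $(t,x)$ and a small $\eps>0$. Let $\nu$ and $\nu^\eps$ be the reflecting controls for $(t,x)$ and $(t+\eps,x)$, and let $X$ and $X^\eps$ be the corresponding states.

Extend $\nu$ as a constant after $t$, and let $\rho=t\wedge\inf\{s:X_s\le a(t+\eps-s)\}$. We apply \eqref{eq:dp2} at $(t+\eps,x)$ and subtract the inequality $v(t,x)\ge\E[G^\nu_\rho]$. By Lemma \ref{lem:basic}(i),
\begin{equation}\label{eq:diffup}
v(t+\eps,x)-v(t,x)\le\e^{-rt}\,\E\big[v(\eps,X_t)\ind_{\{X_s>a(t+\eps-s)\text{ for all }s\le t\}}\big].
\end{equation}
Next let $\rho=t\wedge\inf\{s\le t:X^\eps_s\le a(t-s)\}$. We apply \eqref{eq:dp1} at $(t+\eps,x)$ and subtract the inequality $v(t,x)\le\E[G^{\nu^\eps}_\rho]$. Since $v\ge0$,
\begin{equation}\label{eq:difflow}
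v(t+\eps,x)-v(t,x)\ge\e^{-rt}\,\E\big[v(\eps,X^\eps_t)\ind_{\{X^\eps_s>a(t-s)\text{ for all }s\le t\}}\big].
\end{equation}
Both $X_t$ and $X_t^\eps$ are at most $x+W_t$. By Lemma \ref{lem:basic}(ii), it follows that $v(\cdot,x)$ is locally Lipschitz on $[0,T)$.

As $\eps\downarrow0$, we have $X^\eps\to X$ uniformly on $[0,t]$, a.s. This is because $b\wedge n$ is continuous on $[0,T)$ for every $n$. Let $\Delta\coloneqq\min_{s\le t}(X_s-a(t-s))$. On $\{\Delta\ne0\}$, the indicators in \eqref{eq:diffup} and \eqref{eq:difflow} both converge to $\ind_{\{\Delta>0\}}$.

We claim that $\P(\Delta=0)=0$. Write $\tau=\tau^a(\nu)$. On $\{\tau<t\}$, monotonicity of $a$ and $\nu$ gives
\[
X_{\tau+u}-a(t-\tau-u)\le W_{\tau+u}-W_\tau .
\]
The right-hand side takes negative values immediately, so $\Delta<0$ a.s.\ on this event. On $\{\tau=t,\ \Delta=0\}$ we have $X_t=0$, which is a null event by Lemma \ref{lem:dual}. This proves the claim.

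By the same lemma, $X_t$ is a.s.\ a continuity point of $h^+$. Divide \eqref{eq:diffup} and \eqref{eq:difflow} by $\eps$. By Lemma \ref{lem:basic}(ii)--(iii) and dominated convergence, both right-hand sides tend to $\e^{-rt}\E[h^+(X_t)\ind_{\{\Delta>0\}}]$. This equals $w(t,x)$ by \eqref{eq:dual}. Integration in time gives $v=V$.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $h\in\cH$ realise $(a,b)$. Then {\rm(C1)--(C3)} and Theorem \ref{thm:main}(iv) hold. Moreover, with $m=\ud h^+$,
\begin{align}
&U\le\alpha_0\Leb\ \text{ on }\R,\qquad U=\alpha_0\Leb\ \text{ on }(\beta,\infty),\label{eq:R1}\\
&K(\ud x)=h^-(x)\ind_{\{x>\ua\}}\,\ud x.\label{eq:R2}
\end{align}
\end{theorem}

\begin{proof}
We have already proved (C3) and \eqref{eq:rep}. Since $v=V$, Lemma \ref{lem:basic}(i) says that $U_t\le\alpha_0\Leb$, with equality on $(b(t),\infty)$. Letting $t\uparrow T$ gives \eqref{eq:R1}.

By Lemma \ref{lem:supp} and continuity of the curves, both $U_t$ and $U-U_t$ charge every non-empty open subinterval of $(a(t),b(t))$. Together with \eqref{eq:R1}, this shows that $a$ and $b$ are the free boundaries in the sense of Theorem \ref{thm:main}(iv).

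On $(b(t),\infty)$ we have $U_t'=0$. There \eqref{eq:Ut} yields $H\ge F_t\ge\P_m(t<\theta)>0$ a.e. Since $H$ vanishes on $(-\infty,0)$, we get $b(t)\ge0$, which proves (C2).

To obtain \eqref{eq:R2}, we first show that, in the sense of distributions,
\begin{equation}\label{eq:ineq}
\cD v+h\ge0\ \text{ on }\{x>a(t)\},\qquad\cD v+h\le0\ \text{ on }\{x<b(t)\}.
\end{equation}
Let $\psi\ge0$ be a test function supported in the first set, and let $\rho=\eps\wedge\inf\{s:|W_s|\ge\delta\}$. For small $\delta$ and $\eps$, inequality \eqref{eq:dp2} holds with $\nu=0$ at every point of the support of $\psi$. We multiply it by $\psi$, integrate and change variables:
\begin{align*}
0\le{}&\iint h(x)\,\E\Big[\int_0^\rho\e^{-rs}\psi(t,x-W_s)\,\ud s\Big]\ud x\,\ud t\\
&+\iint v(t,x)\,\E\big[\e^{-r\rho}\psi(t+\rho,x-W_\rho)-\psi(t,x)\big]\ud x\,\ud t .
\end{align*}
Dividing by $\eps$ and letting $\eps\downarrow0$, we get $\iint\big(h\psi+v(\psi_t+\frac12\psi_{xx}-r\psi)\big)\ge0$. This is the first inequality in \eqref{eq:ineq}. The second follows in the same way from \eqref{eq:dp1}, because $\nu^b=0$ on $[0,\rho]$ when the support lies in $\{x<b(t)\}$ and $\delta$ is small.

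By Lemma \ref{lem:ito}, $\cD v+h=K_t(\ud x)\ud t-h^-$ on $\{x<b(t)\}$. The map $t\mapsto K_t$ is continuous in total variation. Hence \eqref{eq:ineq} gives, for every $t\in(0,T)$,
\[
K_t\le h^-\ud x\ \text{ on }(-\infty,b(t)),\qquad K_t=h^-\ud x\ \text{ on }(a(t),b(t)).
\]
The first relation and (C2) show that $K$ is absolutely continuous on $(-\infty,0)$. Only times with $a(t)=0$ contribute to $K(\{0\})$, and at such times $b(t)>0$. Hence $K(\{0\})=0$ too. Thus $K$ is absolutely continuous, and Proposition \ref{prop:ac} gives (C1). Finally, the intervals $(a(t),b(t))$ cover $(\ua,\infty)\setminus\{0\}$, so the second relation and \eqref{eq:frozen} give \eqref{eq:R2}.
\end{proof}

\begin{remark}
Formula \eqref{eq:rep} says that $v_{tx}=\P_m(Z_t\in\ud x,\ t<\theta)\,\ud t$. The statement of \cite[Th.\ 3.8]{BM} allows for a discontinuity of $v_{tx}$ across $a$. In our setting it does occur. By \eqref{eq:wup} and \eqref{eq:wlow}, for a.e.\ $t$ the ratio $w(t,a(t)+z)/z$ stays between two positive constants as $z\downarrow0$, whereas $w$ vanishes below $a$.
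\end{remark}

\section{Verification of the equilibrium}\label{sec:ver}

We now prove the converse of Theorem \ref{thm:nec}. The payoff and the curves may be rough, so we smooth $V$ before applying It\^o's formula. Since both curves are non-increasing, a one-sided mollifier preserves the relations that we need at each of them.

\begin{theorem}\label{thm:ver}
Assume {\rm(C2)} and {\rm(C3)}. Let $h\in\cH$ satisfy $h^+=0$ on $(-\infty,0)$, and suppose that \eqref{eq:R1} and \eqref{eq:R2} hold with $m=\ud h^+$. Then $h$ realises $(a,b)$.
\end{theorem}

\begin{proof}
By \eqref{eq:R1} and \eqref{eq:frozen}, we have $0\le V_x\le\alpha_0$, with $V_x=\alpha_0$ on $\{x>b(t)\}$. Also $0\le V(t,x)\le\alpha_0(x-a(t))^+$. The bound on $w$ in Lemma \ref{lem:dual} then shows that $V$ is continuous on $[0,T)\times\R$. From \eqref{eq:DV}, \eqref{eq:R2} and \eqref{eq:frozen} we obtain
\[
\cD V+h=M-h^-\ind_{\{x\le a(t)\}} .
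\]
Let $\eta_\eps$ be a smooth probability density with compact support in $(0,\eps)$. For a locally integrable $f$, write
\[
f^\eps(t,x)\coloneqq\iint f(t+s,x+z)\eta_\eps(s)\eta_\eps(z)\,\ud s\,\ud z .
\]
If $x\ge a(t)$ and $s,z>0$, then $x+z>a(t+s)$. The same is true for $b$. Hence $V^\eps$ is smooth on $[0,T-\eps)\times\R$ and
\begin{equation}\label{eq:moll}
\begin{aligned}
&0\le V^\eps_x\le\alpha_0\ \text{ everywhere},&&V^\eps_x=\alpha_0\ \text{ on }\{x\ge b(t)\},\\
&\cD V^\eps+h^\eps\le M^\eps\ \text{ everywhere},\quad&&\cD V^\eps+h^\eps\ge0\ \text{ on }\{x\ge a(t)\}.
\end{aligned}
\end{equation}

Fix $(t,x)$, $\nu\in\cA_t$ and $\tau\in\cT_t$. Write $X=X^\nu$ and $\rho=\rho_n\coloneqq\tau\wedge\inf\{s:|X_s|\ge n\}$. It\^o's formula gives
\begin{equation}\label{eq:itoV}
\e^{-r\rho}V^\eps(t-\rho,X_\rho)=V^\eps(t,x)+\int_0^\rho\e^{-rs}\cD V^\eps(t-s,X_s)\,\ud s+N_\rho+I_\rho .
\end{equation}
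Here $N$ is a martingale starting from zero and, with $\nu^c$ the continuous part of $\nu$,
\[
I_u=\int_0^u\e^{-rs}V^\eps_x(t-s,X_s)\,\ud\nu^c_s+\sum_{0\le s\le u}\e^{-rs}\big(V^\eps(t-s,X_s)-V^\eps(t-s,X_{s-})\big).
\]
Identity \eqref{eq:itoV} also holds with $X_{\rho-}$ and $I_{\rho-}$ in place of $X_\rho$ and $I_\rho$. By \eqref{eq:moll}, both $I_\rho$ and $I_{\rho-}$ are at least $-\alpha_0\int_{[0,\rho]}\e^{-rs}\ud|\nu|_s$. When $\nu=\nu^b$, the variable $I_\rho$ equals this bound.

\textbf{Case 1: $\nu$ is arbitrary and $\tau=\tau^a(\nu)$.} Before $\rho$ the state is above the curve $a$, so $\cD V^\eps\ge-h^\eps$ along the path. Take expectations in \eqref{eq:itoV} and let $\eps\downarrow0$. We use \eqref{eq:occ}, the convergence $h^\eps\to h$ in $L^1([-n,n])$ and the linear bound on $V$. The result is
\[
V(t,x)\le\E\big[G^\nu_{\rho_n}+\e^{-r\rho_n}V(t-\rho_n,X_{\rho_n}\wedge X_{\rho_n-})\big].
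\]
Almost surely $\rho_n=\tau$ for large $n$, and then the last term vanishes. That term is dominated by $\alpha_0(\sup_{s\le t}|X_s|+|a(t)|)$. We apply monotone convergence separately to the contributions of $h^+$, $h^-$ and $|\nu|$, recalling that the one of $h^-$ has finite mean. This yields $V(t,x)\le\cJ_{t,x}(\tau^a(\nu),\nu)$.

\textbf{Case 2: $\nu=\nu^b$ and $\tau$ is arbitrary.} From \eqref{eq:moll}, \eqref{eq:itoV} and $V^\eps\ge0$, we get
\[
V^\eps(t,x)\ge\E\Big[\int_0^{\rho_n}\e^{-rs}\big(h^\eps(X_s)-M^\eps(t-s,X_s)\big)\ud s+\alpha_0\int_{[0,\rho_n]}\e^{-rs}\,\ud|\nu|_s\Big].
\]
By Lemma \ref{lem:ito}, the functions $M^\eps$ are uniformly bounded on $[0,t]\times[-n,n]$ and tend to zero strictly below the curve $b$. The process $b(t-s)-X_s\ge0$ is a continuous semimartingale on $[0,t)$ with quadratic variation $s$. By the occupation times formula, it spends no time at zero. Letting $\eps\downarrow0$ therefore gives $V(t,x)\ge\E[G^\nu_{\rho_n}]$. We let $n\to\infty$ as in Case 1, where now the contributions of $h^+$ and $|\nu|$ have finite mean. Thus $V(t,x)\ge\cJ_{t,x}(\tau,\nu^b)$.

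The two cases together give \eqref{eq:saddle}, with $v=V$.
\end{proof}

\section{Existence and uniqueness of the running payoff}\label{sec:chain}

Throughout this section we assume (C1)--(C3). By Theorems \ref{thm:nec} and \ref{thm:ver}, it remains to find the measures $m$ that satisfy \eqref{eq:R1}. We start with a bound on the occupation measure. Fix $s_0\in(0,T)$, and let $(\cG_s)$ be the augmented filtration generated by $B$ and $\ind_{\{\xi\le s\}}$.

\begin{lemma}\label{lem:exit}
For every $n\ge b(s_0)$ there is $c_n>0$ such that, for all $y\ge0$ and all $(\cG_s)$-stopping times $\rho$,
\begin{equation}\label{eq:exit}
\P_y\big(\theta\le\rho+2s_0,\ Z_\theta\le n+1\,\big|\,\cG_\rho\big)\ge c_n\quad\text{on }\{\rho<\theta,\ 0\le Z_\rho\le n\}.
\end{equation}
Consequently $c_nU([0,n])\le2s_0F(n+1)$, for every locally finite $m$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $c_n$ be the probability that $|B_{\rho+u}-B_\rho|<\frac12$ for all $u\le s_0$ and that $B_{\rho+2s_0}-B_\rho>n$. We argue on this event. If $\theta\le\rho+s_0$, then $Z_\theta\le n+1$ by \eqref{eq:flow}. Otherwise $Z_\theta\le b(\theta)\le b(s_0)\le n$. Moreover, $\theta>\rho+2s_0$ is impossible, because it would give $Z_{\rho+2s_0}>n\ge b(\rho+2s_0)$. This proves \eqref{eq:exit}.

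For a deterministic time $\rho=s$ we obtain
\[
c_n\P_y(s<\theta,\ 0\le Z_s\le n)\le\P_y(s<\theta\le s+2s_0,\ Z_\theta\le n+1).
\]
Integration against $\ud s\,m(\ud y)$ gives the last claim.
\end{proof}

Suppose that $m$ is locally finite and that $U$ is locally finite on $(0,\infty)$. If $\psi\ge0$ is supported in $(0,\infty)$, the last term of \eqref{eq:ito} vanishes. We let $t\uparrow T$ there, which is allowed by Lemma \ref{lem:exit} for $m=\delta_y$, and then integrate against $m$. This shows that $F$ is finite and that
\begin{equation}\label{eq:flux}
\tfrac12U'=F-H\qquad\text{on }(0,\infty).
\end{equation}

\begin{definition}
A non-zero, locally finite measure $m$ on $[0,\infty)$ is \emph{balanced} if $F=H$ on $[\beta,\infty)$.
\end{definition}

If $m$ is balanced, then $U$ is locally finite on $[0,\infty)$ by Lemma \ref{lem:exit}. By \eqref{eq:flux}, we have $U=c\,\Leb$ on $(\beta,\infty)$, and $c>0$ by Lemma \ref{lem:supp}. We call $m$ \emph{normalised} if $c=\alpha_0$. Conversely, \eqref{eq:flux} and right-continuity show that a locally finite $m$ satisfying \eqref{eq:R1} is balanced and normalised.

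For a probability measure $\pi$ on $[0,\beta]$, define a Markov kernel on $[0,\infty)$ by
\[
Q_\pi(y,\Gamma)\coloneqq\P_y(Z_\theta\in\Gamma,\ Z_\theta>\beta)+\P_y(Z_\theta\le\beta)\,\pi(\Gamma).
\]
We use the following form of Harris' theorem \cite[Prop.\ 9.1.7 and Th.\ 10.0.1]{MT}. Let $Q$ be a Markov kernel on $[0,\infty)$. Suppose that there are a Borel set $S$ and a non-zero measure $\lambda$ with $Q(y,\cdot)\ge\lambda$ for all $y\in S$. Suppose also that, from every starting point, the chain visits $S$ infinitely often a.s. Then $Q$ has a non-zero $\sigma$-finite invariant measure, which is unique up to a constant factor.

\begin{proposition}\label{prop:harris}
For every probability measure $\pi$ on $[0,\beta]$, there is exactly one normalised balanced measure $m_\pi$ whose restriction to $[0,\beta]$ is a (possibly zero) multiple of $\pi$. The $\sigma$-finite invariant measures of $Q_\pi$ are the multiples of $m_\pi$.
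\end{proposition}

\begin{proof}
Let $\sigma\coloneqq\inf\{s\ge0:Z_s\le\beta\}$ and $q(y)\coloneqq\P_y(\sigma\le\theta)$.

\textbf{Step 1: coalescence at the boundary $a$.} Fix $n\ge0$ and choose $s\in(0,T)$ with $b(s)>n+1$. Let $f$ be the linear function with $f(0)=0$ and $f(s)=a(s)-n-1$. The event
\[
E_n\coloneqq\big\{\xi>s,\ |B_u-f(u)|<\tfrac12\text{ for all }u\le s\big\}
\]
has positive probability. On $E_n$, formula \eqref{eq:flow} gives $Z\le n+1$ on $[0,s]$ for every starting point $y\in[0,n]$, so $\theta>s$. Moreover $y+B_s<a(s)$, so $Z$ touches $a$ before time $s$, and $Z_s$ does not depend on $y\in[0,n]$. Hence on $E_n$ we have $\sigma<\theta$, and $Z_\theta$ does not depend on $y\in[0,n]$ either. Therefore there is a non-zero measure $\lambda_n$ such that
\begin{equation}\label{eq:small}
Q_\pi(y,\cdot)\ge\lambda_n\quad\text{and}\quad q(y)\ge\P(E_n),\qquad y\in[0,n].
\end{equation}

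\textbf{Step 2: recurrence.} Construct the chain $(Y_k)$ with kernel $Q_\pi$ from successive runs of $Z$, each driven by a new copy of $(B,\xi)$. Run $k$ starts from $Y_k$ and produces $Y_{k+1}$. Call a run \emph{low} if $\sigma\le\theta$ in that run, and let $N$ be the index of the first low run.

Under $\P_y$, the process $Z$ stopped at $\sigma\wedge\theta$ is a non-negative stopped Brownian motion. Hence $\E_y[Z_\theta\ind_{\{\theta<\sigma\}}]\le y$. It follows that $Y_k\ind_{\{k\le N\}}$ is a non-negative supermartingale, so its paths are a.s.\ bounded. By \eqref{eq:small}, we then have $\sum_kq(Y_k)=\infty$ a.s.\ on $\{N=\infty\}$.

L\'evy's extension of the Borel--Cantelli lemma \cite[Sec.\ 12.15]{Wi} says that, up to a null set, $\sum_kq(Y_k)=\infty$ if and only if infinitely many runs are low. Consequently $N<\infty$ a.s., from every starting point. By the strong Markov property infinitely many runs are low, and hence $\sum_kq(Y_k)=\infty$ a.s.

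Let $n=b(s_0)\ge\beta$ and $S=[0,n+1]$. Applying \eqref{eq:exit} with $\rho=\sigma$, and noticing that $Z_\theta\le\beta$ on $\{\sigma=\theta\}$, we get $Q_\pi(y,S)\ge c_nq(y)$. Thus $\sum_kQ_\pi(Y_k,S)=\infty$ a.s. A second use of L\'evy's lemma shows that $S$ is visited infinitely often.

\textbf{Step 3: conclusion.} By Harris' theorem, $Q_\pi$ has a non-zero $\sigma$-finite invariant measure $m$, unique up to a factor. From \eqref{eq:small} we get $m\ge m([0,n])\lambda_n$ for every $n$, so $\sigma$-finiteness forces $m([0,n])<\infty$.

For a non-zero locally finite $m$, invariance under $Q_\pi$ means that $m=\P_m(Z_\theta\in\cdot\,)$ on $(\beta,\infty)$ and $m=F(\beta)\pi$ on $[0,\beta]$. This holds if and only if $m$ is balanced and is a multiple of $\pi$ on $[0,\beta]$. The normalisation fixes the remaining factor.
\end{proof}

The measure $m_*$ of Theorem \ref{thm:main} is $m_{\delta_\beta}$. Next we pass from balanced measures to payoffs.

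\begin{proposition}\label{prop:exist}
Let $m$ be balanced and normalised, with $F\ge H$ on $(0,\beta)$. Then $K$ is finite and absolutely continuous, and $h\coloneqq H-\ud K/\ud x$ belongs to $\cH$ and realises $(a,b)$.
\end{proposition}

\begin{proof}
We first check the growth of $H$. For large $x$, let $s=(x+2)^{-1/\gamma}$, so that $b(s)\ge x+2$ by (C3). With probability at least $\frac12$, we have $\xi>s$ and $|B|<1$ on $[0,s]$. On this event, for every $y\in[\beta+1,x]$, the process $Z$ stays in $(\beta,x+1)$ during $[0,s]$, and $\theta>s$. Hence
\[
\tfrac s2\,m([\beta+1,x])\le U((\beta,x+1))\le\alpha_0(x+1).
\]
Thus $H$ has polynomial growth and Section \ref{sec:dual} applies. In particular, $K$ is absolutely continuous by (C1) and Proposition \ref{prop:ac}.

By \eqref{eq:flux}, the measure $U$ has a non-decreasing density on $(0,\infty)$, so $U\le\alpha_0\Leb$ there. By \eqref{eq:Ut}, for $t<T$ the measure $U_t$ has the continuous density
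\[
u(t,x)=2\int_{-\infty}^x\big(F_t(z)-H(z)\big)\,\ud z+2K_t((-\infty,x]).
\]
This density is at most $\alpha_0$ for $x>0$, and hence also at $x=0$. It is non-decreasing on $(-\infty,0]$, because $H$ vanishes on $(-\infty,0)$. Therefore $u\le\alpha_0$ everywhere, and $2K_t(\R)\le u(t,0)\le\alpha_0$. Letting $t\uparrow T$, we obtain \eqref{eq:R1} and $K(\R)\le\alpha_0/2$.

Choose a finite, non-negative version of $\ud K/\ud x$ that vanishes outside $(\ua,0)$. Then $h^+=H$ and $h^-=\ud K/\ud x$, so $h\in\cH$ and \eqref{eq:R2} holds. Theorem \ref{thm:ver} completes the proof.
\end{proof}

\begin{theorem}\label{thm:uniq}
Under {\rm(C1)--(C3)}, statements ii) and iii) of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
Let $h$ realise $(a,b)$ and let $m=\ud h^+$. By \eqref{eq:R1}, the measure $m$ is balanced and normalised. Hence $m=m_\pi$ for some $\pi$, by Proposition \ref{prop:harris}. By \eqref{eq:R2}, the measure $m$ determines $h$ a.e.\ on $(\ua,\infty)$.

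\textbf{Proof of ii).} If $\beta=0$, then $\pi=\delta_0$ and $m=m_*$. Now let $\beta>0$, $r=0$ and $T=\infty$. Then $Z_\theta=b(\zeta)\ge\beta$, so $F=0$ on $(0,\beta)$. By \eqref{eq:flux}, the density of $U$ at $x\in(0,\beta)$ is
\[
\alpha_0+2\int_x^\beta H(z)\,\ud z .
\]
The bound in \eqref{eq:R1} forces $H=0$ on $(0,\beta)$. Hence $m([0,\beta))=0$ and $m=m_*$.

\textbf{Proof of iii).} We first notice that, when $r>0$ or $T<\infty$,
\begin{equation}\label{eq:leak}
\P_y(Z_\theta\le0)>0\qquad\text{for all }y\ge0 .
\end{equation}
Indeed, (C1) and (C2) give $a(s)<0\le b(s)$ for $s>0$. If $r>0$, Lemma \ref{lem:supp} yields
\[
\P_y(Z_\theta\le0)\ge r\int_0^T\P_y(Z_s<0,\ s<\theta)\,\ud s>0 .
\]
If $T<\infty$, let $s=T/2$. With positive probability, $s<\theta$, $Z_s<a(s)/2$, and the oscillation of $B$ on $[s,T]$ is less than $|a(s)|/2$. In that case $Z<0$ on $[s,T]$ by \eqref{eq:flow}. This proves \eqref{eq:leak}. In particular, every balanced measure has $m([0,\beta])=F(\beta)>0$.

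Let $h_1$ and $h_2$ realise $(a,b)$ and agree a.e.\ on $(0,\beta)$. The measures $m_i=\ud h_i^+$ agree on $[0,\beta)$, and we may assume $m_1(\{\beta\})\ge m_2(\{\beta\})$. Since $m_*([0,\beta))=0<m_*(\{\beta\})$, there is $c\ge0$ such that $m_2+cm_*=m_1$ on $[0,\beta]$. The measure $(m_2+cm_*)/(1+c)$ is balanced and normalised, and it is proportional to $m_1$ on $[0,\beta]$. By Proposition \ref{prop:harris}, it equals $m_1$. Comparing the positive masses of $[0,\beta]$ gives $c=0$, and so $m_1=m_2$.

Finally, let $f$ be as in the statement. If $f=0$ we take $h_*$. Otherwise, let $\pi$ be the probability measure on $[0,\beta)$ whose distribution function equals $f/f(\beta-)$ a.e.\ on $(0,\beta)$. For $\delta\in(0,1)$, the measure $m=(1-\delta)m_*+\delta m_\pi$ is balanced and normalised. For $x\in(0,\beta)$ it satisfies
\[
H(x)=\delta\,m_\pi([0,\beta])\,\pi([0,x]),\qquad F(x)\ge(1-\delta)\,\P_{m_*}(Z_\theta\le0).
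\]
By \eqref{eq:leak}, we have $F\ge H$ on $(0,\beta)$ for all small $\delta$. Proposition \ref{prop:exist} then gives a realising payoff equal to $\eps f$ a.e.\ on $(0,\beta)$, where $\eps=\delta\,m_\pi([0,\beta])/f(\beta-)$.
\end{proof}

\begin{remark}
When $r=0$ and $T=\infty$, the variables $Z_0$ and $Z_\zeta$ have the same law under $\P_{m_*}$. In the language of \cite{CW,DeA}, the controller's boundary is then a barrier of Root type that embeds $\ud h^+$ into itself, for Brownian motion reflected at the stopper's boundary. The absence of drift is used in \eqref{eq:flux}, where a constant occupation density makes the net flow $F-H$ vanish. It is used again in Step 2 of the proof of Proposition \ref{prop:harris}. We have not treated the more general dynamics of \cite{BD,BM}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BD}
A.~Bovo and T.~De~Angelis.
\newblock On the saddle point of a zero-sum stopper vs.\ singular-controller game.
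\newblock {\em Stochastic Process.\ Appl.}, 182, 2025. arXiv:2401.17719.

\bibitem{BDI}
A.~Bovo, T.~De~Angelis, and E.~Issoglio.
\newblock Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games.
\newblock {\em Math.\ Oper.\ Res.}, 50(1):277--312, 2025.

\bibitem{BM}
A.~Bovo and A.~Milazzo.
\newblock Global regularity of the value function in a stopper vs.\ singular-controller game.
\newblock {\em arXiv:2506.19129}, 2025.

\bibitem{COT}
A.M.G.~Cox, J.~Ob\l\'oj, and N.~Touzi.
\newblock The Root solution to the multi-marginal embedding problem: an optimal stopping and time-reversal approach.
\newblock {\em Probab.\ Theory Related Fields}, 173:211--259, 2019.

\bibitem{CW}
A.M.G.~Cox and J.~Wang.
\newblock Root's barrier: construction, optimality and applications to variance options.
\newblock {\em Ann.\ Appl.\ Probab.}, 23(3):859--894, 2013.

\bibitem{DeA}
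T.~De~Angelis.
\newblock From optimal stopping boundaries to Rost's reversed barriers and the Skorokhod embedding.
\newblock {\em Ann.\ Inst.\ Henri Poincar\'e Probab.\ Stat.}, 54(2):1098--1133, 2018.

\bibitem{HSZ}
D.~Hernandez-Hernandez, R.S.~Simon, and M.~Zervos.
\newblock A zero-sum game between a singular stochastic controller and a discretionary stopper.
\newblock {\em Ann.\ Appl.\ Probab.}, 25(1):46--80, 2015.

\bibitem{HK}
D.~Hobson and M.~Klimmek.
\newblock Constructing time-homogeneous generalised diffusions consistent with optimal stopping values.
\newblock {\em Stochastics}, 83, 2011. arXiv:1005.0160.

\bibitem{KS}
T.~Kruse and P.~Strack.
\newblock An inverse optimal stopping problem for diffusion processes.
\newblock {\em Math.\ Oper.\ Res.}, 44(2):423--439, 2019.

\bibitem{Mc}
T.R.~McConnell.
\newblock The two-sided Stefan problem with a spatially dependent latent heat.
\newblock {\em Trans.\ Amer.\ Math.\ Soc.}, 326(2):669--699, 1991.

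\bibitem{MT}
S.~Meyn and R.L.~Tweedie.
\newblock {\em Markov Chains and Stochastic Stability}.
\newblock Cambridge University Press, second edition, 2009.

\bibitem{Pr}
P.E.~Protter.
\newblock {\em Stochastic Integration and Differential Equations}.
\newblock Springer, Berlin, second edition, 2005.

\bibitem{Sie}
D.~Siegmund.
\newblock The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes.
\newblock {\em Ann.\ Probab.}, 4(6):914--924, 1976.

\bibitem{Wi}
D.~Williams.
\newblock {\em Probability with Martingales}.
\newblock Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
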